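# A Short Proof of the High-Dimensional Limit Theorem for Direction-Projection-Permutation

Claude

*Autonomous unpublished manuscript*

The direction-projection-permutation (DiProPerm) test compares two samples through their projections on a direction fitted to the class labels. The main theorem of Wei, Lee, Wichers, and Marron (2016) concerns spherical Gaussian samples with equal means and unequal variances. It says that, as the dimension $d$ grows, the squared denominator of the centroid-$t$ statistic has order $d$ for the true labels and order $d^2$ for permuted labels. This note proves each assertion in a few lines, with no central limit theorem, variance recursion, or enumeration of permutations. The argument also gives the exact law of the unpermuted quantity in every dimension and the value of the permuted limit. That value identifies the permutations, such as the identity, that must be excluded from the second assertion.

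**Key Words:** Centroid direction; High-dimensional low sample size; Permutation test; Two-sample problem.

## 1. INTRODUCTION

With high-dimensional low sample size (HDLSS) data, a fitted direction can separate two samples even when they come from one population. DiProPerm allows for this by refitting the direction after each permutation of the labels. Wei et al. (2016) found that such a test can detect a pure difference in scale, even when the direction is just the difference of the sample means. Their Theorem A.2 explains the effect.

The proof given here rests on two observations. Under the true labels, the direction is independent of the within-sample residuals, so it can be treated as fixed. Under any labels, the centered observations are nearly orthogonal, so each projected value is determined to first order by the variance of that observation and the group to which it is assigned.

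### 1.1 The Setup

Fix $m,n\ge2$ and put $N=m+n$. Unless stated otherwise, the observations are independent, with

$$
X_1,\dots,X_m\sim N(\mu,\sigma_x^2I_d),\qquad Y_1,\dots,Y_n\sim N(\mu,\sigma_y^2I_d),\qquad \sigma_x^2\ne\sigma_y^2. \tag{1}
$$

All limits are taken as $d\to\infty$, with the sample sizes and the two variances fixed.

### 1.2 Related Work

The theorem is due to Wei et al. (2016) and also appears in the preprint of Wei et al. (2013). I know of no earlier proof other than theirs. Yang et al. (2021) give further distribution theory for the centroid direction, treating the mean difference statistic under a location shift with equal variances.

Both observations above have classical sources. Conditioning on a vector that is independent of a sample covariance matrix is a standard step in deriving the law of Hotelling's $T^2$; see Muirhead (1982, Section 3.2). Near orthogonality is the geometric representation of Hall, Marron, and Neeman (2005), which Wei et al. use for intuition in a four-point example. Their Lemma A.3 also applies the law of large numbers to an inner product. The simplification here is to apply it to pairs of observations, before forming any residual or mean.

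Computing a limit for each fixed permutation, indexed by the number of exchanged observations, and then deducing consistency by counting is the approach of Zhu and Shao (2021) to interpoint distance tests. See also Biswas and Ghosh (2014). The sign changes in Theorem A.1 below use the orthant symmetry of Efron (1969).

### 1.3 Overview

Section 2 defines the statistics, Section 3 describes the results, and Section 4 compares the two proofs. Section 5 summarizes. Appendix A contains the formal statements and complete proofs, numbered to match Wei et al. (2016). The main result is Theorem A.2. Appendix B interprets it geometrically.

## 2. METHODOLOGY

### 2.1 Direction

Write $Z=(Z_1,\dots,Z_N)=(X_1,\dots,X_m,Y_1,\dots,Y_n)$. The centroid direction is $W=\bar X-\bar Y$.

### 2.2 Projection and Univariate Statistic

Call $Z_i\cdot W$ the *score* of $Z_i$. Let $s^2(a_1,\dots,a_k)=\sum_i(a_i-\bar a)^2/(k-1)$ denote the sample variance, and put

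$$
S(Z)=\frac{s^2(X_1\cdot W,\dots,X_m\cdot W)}{m}+\frac{s^2(Y_1\cdot W,\dots,Y_n\cdot W)}{n}. \tag{2}
$$

This is the quantity $S_{m,n}(Z)$ of Wei et al. The centroid-MD (mean difference) statistic is $T(Z)=\|W\|$. The two mean scores differ by $\|W\|^2$, so Welch's statistic for the scores is $U=T^2/\sqrt S$, with $U=\infty$ if $S=0$. This is the centroid-$t$ statistic, as defined in the preprint. The journal version prints $T/\sqrt S$, and Corollary A.1 covers both forms.

### 2.3 Permutation

For a permutation $\pi$ of $\{1,\dots,N\}$, let $Z_\pi=(Z_{\pi(1)},\dots,Z_{\pi(N)})$. Its first $m$ entries form one group and its last $n$ entries the other. The difference of the group means is $W_\pi$, and all statistics are recomputed with this direction. The $p$-value is the fraction of the $N!$ permutations whose statistic is at least the observed one. The level $\alpha$ test rejects when $p\le\alpha$.

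Let $r=r(\pi)$ be the number of $Y$'s in the first group, which equals the number of $X$'s in the second. Call $\pi$ *mixing* if some group contains both an $X$ and a $Y$. A permutation that is not mixing has $r=0$ or $r=m=n$, and merely reproduces the original partition. The fraction of such permutations is

$$
\alpha_0=\big(1+1\{m=n\}\big)\Big/\binom Nm .
$$

## 3. THEORETICAL PROPERTIES IN THE HDLSS ASYMPTOTIC REGIME

Theorem A.2 shows that $S(Z)/d$ converges in distribution to a weighted sum of two independent chi-squared variables. It also shows that $S(Z_\pi)/d^2$ converges in probability to an explicit constant, which is positive exactly when $\pi$ is mixing. It follows that the centroid-$t$ test is consistent at every level $\alpha\ge\alpha_0$ (Corollary A.1). By contrast, when $m=n$ the centroid-MD test is inconsistent at every level below $1/2$ (Theorem A.1).

*Remark 1.* The published theorem asserts a nonzero constant limit for $S(Z_\pi)/d^2$ without specifying $\pi$. It must be read as a statement about a fixed mixing permutation. For the identity, the first half of the theorem already forces the limit to be zero. For a uniformly random permutation independent of the data, Theorem A.2 applies to each of its finitely many values. The limit is then zero with probability $\alpha_0\in(0,1)$ and positive otherwise, so it is not a constant. The statement in Appendix A gives the limit for every permutation.

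## 4. COMPARISON WITH THE EARLIER PROOF

For the unpermuted limit, Wei et al. compute moments of products of coordinates and prove a central limit theorem for successive score residuals (their Lemma A.1). They square these residuals by the delta method and rebuild each sample variance by a recursion. Adding the resulting limits requires their joint law, and at finite $d$ the terms are dependent through the common factor $\|W\|^2$. The proof below removes that factor first. What remains has exactly the required law in every dimension, so none of these steps is needed.

For the permuted limit, they express a mixed moment through weighted sums of falling factorials and argue that it is nonzero (their Lemma A.2). They then pass to the limit (their Lemma A.3). Below, the rescaled scores in each group converge to a list with at most two distinct values. Positivity reduces to the fact that a nonconstant list has positive variance.

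Besides the weak law of large numbers, Slutsky's theorem, and the continuous mapping theorem, the proof uses only two elementary facts about normal samples.

- **(F1)** In an iid Gaussian sample, the collection of residuals is independent of the sample mean. Indeed, they are jointly Gaussian and $\operatorname{cov}(X_i-\bar X,\bar X)=0$.
- **(F2)** The sample variance of $k$ iid univariate normal variables with variance $\sigma^2$ is distributed as $\sigma^2\chi^2(k-1)/(k-1)$.

## 5. SUMMARY

The chi-squared variables in the DiProPerm limit theorem are those of ordinary univariate sample variances, and they are present in every dimension. The permuted limit is a weighted sum of the variances of two deterministic lists. The law of large numbers is the only source of convergence in either part.

## APPENDIX A: HDLSS ASYMPTOTICS

Translating all observations by one vector leaves $W_\pi$ unchanged and shifts all scores equally. It therefore changes none of $T$, $S$, and $U$, and we take $\mu=0$ in all proofs.

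The first result is the companion theorem of Wei et al. on the centroid-MD statistic, with a power bound added. It is not used in the proof of the main theorem.

**Theorem A.1.** *Consider two independent Gaussian samples with $m=n$, a common mean, and arbitrary covariance matrices. For every $d$ and $\pi$, the statistics $T(Z_\pi)$ and $T(Z)$ have the same distribution. The level $\alpha$ centroid-MD test has power at most $1/\{2(1-\alpha)\}$.*

*Proof.* There are signs $\varepsilon_i,\eta_i\in\{-1,1\}$ with $mW=\sum_i\varepsilon_iZ_i$ and $mW_\pi=\sum_i\eta_iZ_i$. Replacing each $Z_i$ by $\varepsilon_i\eta_iZ_i$ preserves the joint law of the data and interchanges the two sums. Hence $T(Z)$ and $T(Z_\pi)$ are exchangeable. They therefore have the same law, and $P\{T(Z_\pi)<T(Z)\}\le1/2$. Averaging over $\pi$ gives $E(1-p)\le1/2$. Markov's inequality for $P(1-p\ge1-\alpha)$ gives the bound. □

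We turn to the main theorem. Let $A\sim\chi^2(m-1)$ and $B\sim\chi^2(n-1)$ be independent, and put

$$
\tau^2=\frac{\sigma_x^2}{m}+\frac{\sigma_y^2}{n},\qquad V=\frac{\sigma_x^2}{m}\,\frac{A}{m-1}+\frac{\sigma_y^2}{n}\,\frac{B}{n-1}.
$$

**Theorem A.2.** *Under model (1), the following hold as $d\to\infty$.*

*(i) $S(Z)/d\to\tau^2V$ in distribution.*

*(ii) For every permutation $\pi$, with $r=r(\pi)$,*

$$
\frac{S(Z_\pi)}{d^2}\to c_r=(\sigma_x^2-\sigma_y^2)^2\left\{\frac{r(m-r)}{m^4(m-1)}+\frac{r(n-r)}{n^4(n-1)}\right\}
$$

*in probability. The constant $c_r$ is positive if and only if $\pi$ is mixing.*

*Proof.* (i) For $u\in\mathbb R^d$, let $Q(u)$ be the right side of (2) with $u$ in place of $W$. If $u$ is a fixed unit vector, the $X_i\cdot u$ and the $Y_j\cdot u$ are independent univariate normal samples with variances $\sigma_x^2$ and $\sigma_y^2$. By (F2), $Q(u)$ has the law of $V$.

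The function $Q$ depends on the data only through the residuals $X_i-\bar X$ and $Y_j-\bar Y$. By (F1) and the independence of the two samples, it is independent of $W\sim N(0,\tau^2I_d)$. Thus, conditionally on $W$, which is almost surely nonzero, $Q(W/\|W\|)$ still has the law of $V$. Now

$$
\frac{S(Z)}{d}=\frac{\|W\|^2}{d}\;Q\!\left(\frac{W}{\|W\|}\right), \tag{A.1}
$$

and $\|W\|^2/d\to\tau^2$ in probability by the law of large numbers. Slutsky's theorem gives (i).

(ii) Let $v_i=\sigma_x^2$ for $i\le m$ and $v_i=\sigma_y^2$ for $i>m$. The law of large numbers, applied over the coordinates, gives

$$
\frac{Z_i\cdot Z_j}{d}\to v_i\,1\{i=j\}\quad\text{in probability}. \tag{A.2}
$$

The vector $W_\pi$ is a linear combination of the observations, with coefficient $1/m$ on the first group and $-1/n$ on the second. Hence, in probability,

$$
\frac{Z_{\pi(i)}\cdot W_\pi}{d}\to
\begin{cases}
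v_{\pi(i)}/m, & i\le m,\\
-v_{\pi(i)}/n, & i>m.
\end{cases} \tag{A.3}
$$

Since $s^2$ is a quadratic form, the continuous mapping theorem yields

$$
\frac{S(Z_\pi)}{d^2}\to\frac{s^2(v_{\pi(1)},\dots,v_{\pi(m)})}{m^3}+\frac{s^2(v_{\pi(m+1)},\dots,v_{\pi(N)})}{n^3}
$$

in probability. This limit is positive exactly when one of the two lists is nonconstant, that is, when $\pi$ is mixing. It equals $c_r$ because a list with $r$ entries equal to $a$ and $k-r$ entries equal to $b$ has sample variance $r(k-r)(a-b)^2/\{k(k-1)\}$. □

The conditional law found in (i) does not depend on $W$, so the two factors in (A.1) are independent. For every $d$, therefore, $S(Z)$ has exactly the law of $\tau^2CV$, where $C\sim\chi^2(d)$ is independent of $V$.

**Corollary A.1.** *Under model (1), the centroid-$t$ $p$-value satisfies $P(p=\alpha_0)\to1$. In particular, the power tends to one at every level $\alpha\ge\alpha_0$.*

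*Proof.* Since $T(Z_\pi)^2$ is the difference of the two mean scores, (A.3) gives

$$
\frac{T(Z_\pi)^2}{d}\to\tau_\pi^2=\frac1{m^2}\sum_{i\le m}v_{\pi(i)}+\frac1{n^2}\sum_{i>m}v_{\pi(i)}>0
$$

in probability. By Theorem A.2(ii), $U(Z_\pi)^{-2}\to c_r/\tau_\pi^4$ in probability. This limit is zero for the identity and positive for each of the finitely many mixing permutations. With probability tending to one, then, $U(Z)>U(Z_\pi)$ for all mixing $\pi$. The remaining permutations leave $T$ and $S$ unchanged, so $p=\alpha_0$ on this event.

For the statistic $T/\sqrt S$, apply the same reasoning to $S(Z_\pi)/\{d\,T(Z_\pi)^2\}\to c_r/\tau_\pi^2$. □

Theorem A.2(ii) and Corollary A.1 use the model only through (A.2). They remain valid without normality or sphericity whenever the observations, centered at their common mean, satisfy (A.2).

## APPENDIX B: HDLSS GEOMETRY

By (A.2), the vectors $Z_i/\sqrt d$ are asymptotically orthogonal, with squared lengths $v_i$. When one of them is projected on a difference of centroids, only its own contribution to that difference survives. Members of a group that have equal lengths thus receive the same limiting score, and members of unequal lengths receive different scores.

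Take the four-point example of Wei et al., in which $m=n=2$, $\sigma_x^2=1$, and $\sigma_y^2=\sigma^2$. Under the true labels, the scores divided by $d$ tend to $(1/2,\,1/2)$ and $(-\sigma^2/2,\,-\sigma^2/2)$, so each group collapses to a point. After one exchange they tend, up to order, to $(1/2,\,\sigma^2/2)$ and $(-1/2,\,-\sigma^2/2)$. The gap between the group means is unchanged, but each group now has positive spread, and $c_1=(1-\sigma^2)^2/8$.
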